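# Online Learning of Multiple Tasks with a Non-Convex Shared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$ online prediction tasks whose errors are judged together by a global loss. Efficient algorithms for this setting control a convex proxy of that loss. We show that the true loss can be controlled, to any fixed accuracy, in time polynomial in $k$. This holds for every bounded nondecreasing function of the total error, with an arbitrary metric on the labels of each task. In particular, it covers the event that at least $r$ tasks err, which governs error correcting output codes. For norms of the vector of binary mistakes, we determine the best competitive ratio available in polynomial time. It is arbitrarily close to $1$ for symmetric norms and to $2$ for absolute norms given by an oracle, and it is unbounded for Mahalanobis norms unless NP = RP. Our main tool is a rounding theorem for locally consistent distributions that works at all distance scales at once and whose degree does not depend on $k$.

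**Keywords:** online learning, multitask learning, output codes, agnostic learning, Sherali–Adams relaxation

## 1. Introduction

Dekel, Long, and Singer (2007) studied online tasks that are connected only through the consequences of their errors. On round $t$, a learner predicts one label for each of $k$ tasks. The individual losses form a vector $\ell_t$, and the learner pays $\mathcal L(\ell_t)$ for a global loss $\mathcal L$. They gave no-regret algorithms for the case where the individual losses are hinge losses and $\mathcal L$ is an *absolute* norm, one that is unaffected by the signs of the coordinates.

Both assumptions make the problem convex. The quantities of interest in applications are usually non-convex functions of the actual mistakes. Dekel et al. point out that their output coding application calls for the $r$'th largest loss, which their framework cannot express. They also ask about other global losses that are not norms, and about norms that are not absolute, such as Mahalanobis norms.

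In this paper, $\ell_t$ records the learner's actual errors, and $\ell_t^\star$ records the margin errors of $k$ linear predictors chosen in hindsight. Our main result is that for every nondecreasing $\phi$ with values in $[0,1]$, an algorithm running in time polynomial in $k$ guarantees

$$\sum_{t=1}^T \mathbb E\,\phi(\|\ell_t\|_1)\;\le\;\sum_{t=1}^T\phi\big((1+\varepsilon)\|\ell_t^\star\|_1\big)+\varepsilon T+Ck^{d}. \tag{1}$$

Here $d$ is polynomial in $1/\varepsilon$, and $C$ does not depend on $k$, $T$, $\phi$ or the dimension. Nothing is assumed about the data. Three examples illustrate the scope of this result.

**Output Codes and the $r$'th Largest Loss** An output code (Dietterich and Bakiri, 1995) recovers the correct class whenever fewer than $r$ of its $k$ binary classifiers err. The convex proxy for this event, the sum of the $r$ largest hinge losses, can be uninformative. A competitor with $r/2$ confident mistakes per round always decodes correctly, yet its proxy loss is at least $r$, so the resulting bound allows the learner to fail on every round. Taking $\phi$ to be a step function in Equation (1) bounds the decoding failures directly.

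**Unequal Costs and a Shared Budget** Tasks may have ordinal or hierarchical labels, and errors on one task may cost far more than errors on another. We allow each task its own metric. The function $\phi$ can then express a budget on the total cost, or a cap on the damage done in one round.

**Norms of the Mistake Vector** An absolute norm is *symmetric* if it is invariant under permutations of the coordinates. The $p$-norms are symmetric, and so is the $r$-max norm, the sum of the $r$ largest absolute values. For binary tasks we obtain the following ratios between $\sum_t\mathbb E\|\ell_t\|$ and $\sum_t\|\ell_t^\star\|$, with no $\varepsilon T$ term.

| Global loss | Attainable in polynomial time | Not attainable |
|---|---|---|
| Symmetric norms | $1+\varepsilon$ | $1$, if noisy sparse parities are hard |
| Absolute norms | $2+\varepsilon$ | any constant below $2$, with oracle access to the norm |
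| Mahalanobis norms | | any finite ratio, unless NP = RP |

The last row also holds for hinge losses, so the extension to general norms proposed by Dekel et al. cannot be carried out efficiently.

Previous work gives either efficiency or a near-optimal bound on the true loss. The algorithms of Dekel et al. are efficient, and their bounds imply the ratio $1+1/\gamma$ at margin $\gamma$. For a single task, Shalev-Shwartz et al. (2010) and Birnbaum and Shalev-Shwartz (2012) approach the ratio $1$ using polynomial kernels, a device that we borrow. Applied to each task separately, their guarantee loses a factor of $k$ under the $L_\infty$ norm. Raman et al. (2024) study the online learnability of the thresholded Hamming loss without computational constraints, and Hüllermeier et al. (2020) propose monotone functions of the number of mistakes as multilabel losses. Guarantees for multilabel surrogates (Wu and Zhu, 2020; Mao et al., 2024; Zhang, 2026) are stated in terms of the surrogate risk, or need hypothesis classes rich enough to minimize it pointwise. To our knowledge, no earlier algorithm that is polynomial in $k$ attains Equation (1).

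We maintain locally consistent distributions (Sherali and Adams, 1990) over the competitor's outputs. Related relaxations were used online by Hazan et al. (2012) and Christiano (2014), for problems where each round involves two items. In our problem every round involves all $k$ tasks, so the relaxation must be rounded to a full prediction before the labels are seen. We build on rounding by conditioning (Barak et al., 2011; Raghavendra and Tan, 2012), and on the idea of fixing the coordinates that are nearly determined (Li et al., 2002). The usual analysis of conditioning gives an additive error of $\varepsilon k$ in Hamming distance, which says nothing about a threshold such as $r=\sqrt k$. Our new ingredient is a rounding with a multiplicative error at every scale.

Section 2 defines the setting and proves a lemma shared by all of our algorithms. Section 3 proves the rounding theorem. Section 4 derives Equation (1), and Section 5 derives the multiplicative bounds. Section 6 contains the lower bounds, and Section 7 discusses open questions.

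## 2. Online Multitask Learning with Local Tests

Task $j$ has a set $Y_j$ of at most $m$ labels and an integer-valued metric $\rho_j$ on $Y_j$. For label vectors $\mathbf z,\mathbf y$ we write $D(\mathbf z,\mathbf y)=\sum_j\rho_j(z_j,y_j)$. Running times may depend polynomially on the largest distance, but none of our loss bounds depends on it.

On round $t$ the learner receives instances $\mathbf x_{t,1},\dots,\mathbf x_{t,k}$ of Euclidean norm at most $1$. It makes a randomized prediction $\hat{\mathbf y}_t$ and then observes $\mathbf y_t$, which was chosen without knowledge of this round's random choices. Its individual losses are $\ell_{t,j}=\rho_j(\hat y_{t,j},y_{t,j})$.

A *competitor* consists of vectors $\mathbf w^\star_{j,a}$ of norm at most $1$, one for each task $j$ and label $a\in Y_j$. Fix a margin $\gamma\in(0,1]$. Label $a$ is a *contender* for task $j$ on round $t$ if

$$\mathbf w^\star_{j,a}\cdot\mathbf x_{t,j}\;>\;\max_{a'}\mathbf w^\star_{j,a'}\cdot\mathbf x_{t,j}-2\gamma .$$

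The margin loss $\ell^\star_{t,j}$ is the largest distance from $y_{t,j}$ to a contender. For a *binary* task, $Y_j=\{-1,+1\}$, the two labels are at distance $1$, and $\mathbf w^\star_{j,\pm1}=\pm\mathbf w_j^\star$. In this case $\ell^\star_{t,j}$ is the usual indicator of $y_{t,j}\mathbf w_j^\star\cdot\mathbf x_{t,j}<\gamma$.

Fix a degree $d$. Let $\mathcal I$ be the set of pairs $(A,\mathbf a)$, where $A$ is a set of at most $d$ tasks and $\mathbf a$ is a labeling of $A$. Thus $|\mathcal I|\le(km+1)^d$. A *local distribution* is a vector $\mu\in\mathbb R^{\mathcal I}$ such that each $\mu_{A,\cdot}$ is a probability distribution, and these distributions agree on their common marginals. Local distributions form a polytope $\mathcal P$. They need not come from a distribution on full label vectors.

A *test* is a randomized procedure that adaptively reads at most $d$ coordinates of a label vector $\mathbf z$ and outputs a number. We denote its expected output by $q(\mathbf z)$. A test can also be run on $\mu\in\mathcal P$, by drawing each answer from its marginal conditioned on the earlier answers. We denote the resulting expected output by $q[\mu]$.

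If the outputs lie in $[0,\Lambda]$, there is a vector $\mathbf g$ such that

$$q[\mu]=\mathbf g\cdot\mu\ \text{ for all }\mu\in\mathcal P,\qquad\|\mathbf g\|_2^2\le m^d\Lambda^2. \tag{2}$$

Indeed, a deterministic test is a tree with at most $m^d$ leaves. The leaves correspond to distinct pairs $(A,\mathbf a)$, and each is reached with probability $\mu_{A,\mathbf a}$. We let $g_{A,\mathbf a}$ be the output at that leaf and set the other entries to zero. A randomized test is an average of deterministic ones.

Our algorithms keep one weight vector for each element of $\mathcal I$. Given an accuracy $\theta\in(0,1)$, they use the features

$$\Phi(\mathbf x)=\frac{(1,\mathbf x,\mathbf x^{\otimes2},\dots,\mathbf x^{\otimes N})}{\sqrt{N+1}},\qquad \Phi_{t,A}=\bigotimes_{j\in A}\Phi(\mathbf x_{t,j}),\qquad N=m\left\lceil\frac{2}{\gamma^2}\ln\frac{4md}{\theta}\right\rceil .$$

These have norm at most $1$. Figure 1 gives the common form of the algorithms.

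> **input:** degree $d$, accuracy $\theta$
>
> **initialize:** $\eta=\theta/m^d$, and $\mathbf v_{1,A,\mathbf a}=0$ for all $(A,\mathbf a)\in\mathcal I$
>
> **for** $t=1,2,\dots$
> - compute the scores $u_{t,A,\mathbf a}=\mathbf v_{t,A,\mathbf a}\cdot\Phi_{t,A}$
> - let $\mu_t$ be the Euclidean projection of $\mathbf u_t$ onto $\mathcal P$
> - round $\mu_t$ to a prediction, and observe $\mathbf y_t$
> - choose a test $q_t$, with vector $\mathbf g_t$ as in Equation (2)
> - set $\tau_t=\mu_t-\mathbf u_t-\eta\mathbf g_t$ and $\mathbf v_{t+1,A,\mathbf a}=\mathbf v_{t,A,\mathbf a}+\tau_{t,A,\mathbf a}\Phi_{t,A}$

*Figure 1: The template for our algorithms. Each algorithm supplies a rounding and a test.*

The features are accessed only through inner products, and the projection is a convex quadratic program of size $(km)^{O(d)}$. For the tests below, $\mathbf g_t$ is computed by enumerating the possible sequences of reads and answers. Round $t$ therefore takes time polynomial in $(km)^d$, $N$, $t$ and the size of the input.

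**Lemma 1** *Suppose that the outputs of $q_t$ lie in $[0,\Lambda_t]$, with $\Lambda_t\le1$. Fix any competitor, and let $q_t^\star$ be the maximum of $q_t(\mathbf z)$ over all $\mathbf z$ satisfying $\rho_j(z_j,y_{t,j})\le\ell^\star_{t,j}$ for every $j$. Then for every $T$,*

$$\sum_{t=1}^Tq_t[\mu_t]\;\le\;\sum_{t=1}^T\big(q_t^\star+\theta\Lambda_t\big)+\Delta,\qquad\text{where }\ \Delta=\frac{(km+1)^d\,m^d\,4^{Nd}}{\theta}.$$

The lemma tells us what to ask of a test. On $\mu_t$ it should report at least the learner's loss, and on any actual label vector it should report at most that vector's loss.

**Proof** Lemma 14 in Appendix A provides vectors $\mathbf v^\star_{j,a}$ of norm at most $2^N$ with the following property. The numbers $\mathbf v^\star_{j,a}\cdot\Phi(\mathbf x_{t,j})$ form a distribution $\pi_{t,j}$ on $Y_j$, which puts mass at most $\theta/(2d)$ outside the contenders. Define $\mathbf v^\star_{A,\mathbf a}=\bigotimes_{j\in A}\mathbf v^\star_{j,a_j}$. The scores $\chi_{t,A,\mathbf a}=\mathbf v^\star_{A,\mathbf a}\cdot\Phi_{t,A}$ are the marginals of the product distribution $\prod_j\pi_{t,j}$, so $\chi_t\in\mathcal P$.

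We first use the potential argument for projected gradient descent (Zinkevich, 2003). Let $\Psi_t=\sum_{A,\mathbf a}\|\mathbf v_{t,A,\mathbf a}-\mathbf v^\star_{A,\mathbf a}\|_2^2$. The features have norm at most $1$, and projecting onto $\mathcal P$ does not increase the distance to $\chi_t$. Hence

$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le2\tau_t\cdot(\mathbf u_t-\chi_t)+\|\tau_t\|_2^2\\&=\|\mu_t-\eta\mathbf g_t-\chi_t\|_2^2-\|\mathbf u_t-\chi_t\|_2^2\\&\le-2\eta\big(q_t[\mu_t]-q_t[\chi_t]\big)+\eta^2m^d\Lambda_t^2 .\end{aligned}$$

Summing over $t$ and using $\Psi_1\le|\mathcal I|\,4^{Nd}$ gives

$$\sum_t\big(q_t[\mu_t]-q_t[\chi_t]\big)\le\Delta+\frac\theta2\sum_t\Lambda_t .$$

Now draw $\mathbf z$ from $\prod_j\pi_{t,j}$, and obtain $\mathbf z'$ by replacing each non-contender with a top-scoring label. Run $q_t$ on both vectors with the same random choices. The coordinates of $\mathbf z$ are independent, so each newly read coordinate is a non-contender with probability at most $\theta/(2d)$. The two runs therefore differ with probability at most $\theta/2$. Since $q_t(\mathbf z')\le q_t^\star$, we get $q_t[\chi_t]\le q_t^\star+\theta\Lambda_t/2$. ■

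## 3. Rounding at Every Scale

We begin with a measure of the uncertainty in a single task. A *$\delta$-core* of a distribution on a finite metric space is a closed ball of smallest radius among those whose complement has probability less than $\delta$.

**Lemma 2** *Let $\xi$ be a random point whose distribution has a $\delta$-core with center $c$ and radius $R$. Then $\Pr[\rho(\xi,y)\ge R]\ge\delta$ for every point $y$. If $\delta=1/2$, then also $\Pr[\rho(\xi,y)\ge\rho(c,y)/2]\ge1/2$.*

**Proof** The first claim is trivial if $R=0$. Otherwise, the points at distance less than $R$ from $y$ form a closed ball of smaller radius, whose complement must have probability at least $\delta$. The second claim follows from the first if $\rho(c,y)\le2R$. If $\rho(c,y)>2R$, every point of the core is at distance at least $\rho(c,y)/2$ from $y$. ■

Given $\theta\in(0,1)$, set

$$\alpha=\frac1{\lceil100/\theta\rceil},\quad\delta=\alpha^2,\quad n=\alpha^{-3},\quad K=\alpha^{-4},\quad s=\alpha^{-11},\quad d=n+2s .$$

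Thus $d=O(\theta^{-11})$. The following procedure rounds a local distribution $\mu$ of degree $d$. Its reads are answered by $\mu$, as in Section 2.

1. Draw $I$ uniformly from $\{0,\dots,n-1\}$. At each stage $i=0,\dots,I$, compute for every task $j$ a $\delta$-core of its marginal under $\mu$, conditioned on the answers so far. Let $R_{i,j}$ be its radius, and let $S_i=\sum_jR_{i,j}$. If $i<I$ and $S_i>0$, read one coordinate, choosing $j$ with probability $R_{i,j}/S_i$. Write $c_j$, $R_j$ and $S$ for the centers, the radii and their sum at stage $I$.
2. If $S>0$, read $s$ coordinates, drawn independently with probabilities $p_j=R_j/S$.
3. Draw $\xi_1,\dots,\xi_k$ independently from their marginals conditioned on all answers. Output $\hat{\mathbf y}=\kappa(\xi)$, where $\kappa_j(a)=a$ if $\rho_j(a,c_j)\le4R_j$, and $\kappa_j(a)=c_j$ otherwise.

Step 2 yields an error that is small compared with $S$. Step 1 ensures that this suffices. For any scale $r$, either $S$ is at most a constant multiple of $r$, or the reads are likely to have already revealed a distance of at least $r$. The procedure itself knows neither the labels nor the scale.

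**Theorem 3** *Let $\hat{\mathbf y}$ be the rounding of $\mu\in\mathcal P$. For every label vector $\mathbf y$ and every $r>0$, there is a test $q$ with outputs in $\{0,1\}$ such that*

1. *$q(\mathbf z)\le\theta$ for every $\mathbf z$ with $(1+\theta)D(\mathbf z,\mathbf y)<r$, and*
2. *$q[\mu]\ge\Pr[D(\hat{\mathbf y},\mathbf y)\ge r]-\theta$.*

**Proof** The test performs Steps 1 and 2, taking the answers from its input. It always computes cores from $\mu$. If the answers have probability zero under $\mu$, it uses uniform marginals instead.

Call stage $i$ *wide* if $S_i>Kr$. A read of coordinate $j$ at stage $i$ is a *hit* if $\rho_j(z_j,y_j)\ge R_{i,j}$. For tasks with $R_j>0$, define

$$f_j(a)=\frac{\rho_j(\kappa_j(a),y_j)-\rho_j(c_j,y_j)}{R_j}\in[-4,4],\qquad f(\mathbf z)=\sum_{j:R_j>0}p_jf_j(z_j).$$

When $R_j=0$, the map $\kappa_j$ is constant and equals $c_j$. Therefore

$$D(\kappa(\mathbf z),\mathbf y)=D(\mathbf c,\mathbf y)+Sf(\mathbf z). \tag{3}$$

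Let $\bar f$ be the average of $f_j(z_j)$ over the reads of Step 2. If $S=0$, put $f=\bar f=0$.

Next, let $F=\{j:\rho_j(c_j,y_j)>2R_j\}$ and $W=\sum_{j\in F}\rho_j(c_j,y_j)$. Give each $j\in F$ the weight $\rho_j(c_j,y_j)/W$. Let $h(\mathbf z)$ be the total weight of those $j\in F$ for which $z_j$ lies outside its stage-$I$ core. The test reads $s$ more coordinates, drawn independently according to these weights, and records the fraction $\bar h$ that lie outside their cores. If $F$ is empty, put $h=\bar h=0$.

The test makes fewer than $d$ reads. It outputs $1$ if either of the following holds:

- (a) some wide stage $i<I$ produced a hit;
- (b) $S\le Kr$, $\ \bar h\le\alpha$, and $D(\mathbf c,\mathbf y)+S\bar f\ge(1-\alpha)r$.

*The effect of $\kappa$.* We first show that

$$h(\mathbf z)\le2\alpha\quad\Longrightarrow\quad D(\kappa(\mathbf z),\mathbf y)\le(1+8\alpha)D(\mathbf z,\mathbf y). \tag{4}$$

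If $j\notin F$ and $\kappa_j$ moves $z_j$, then $\rho_j(z_j,y_j)>2R_j\ge\rho_j(c_j,y_j)$, so the move reduces the distance. If $j\in F$, then $\kappa_j$ moves $z_j$ only when it lies outside the core, and the move adds at most $\rho_j(c_j,y_j)$. The total increase is thus at most $2\alpha W$. Every $j\in F$ with $z_j$ inside its core has $\rho_j(z_j,y_j)\ge\rho_j(c_j,y_j)/2$. Hence $D(\mathbf z,\mathbf y)\ge(1-2\alpha)W/2\ge W/4$, which proves Equation (4).

*The first claim.* Fix $\mathbf z$ with $(1+\theta)D(\mathbf z,\mathbf y)<r$. By the choice of $\alpha$, we have $(1+8\alpha)D(\mathbf z,\mathbf y)<(1-2\alpha)r$. A wide stage produces a hit with probability at most $D(\mathbf z,\mathbf y)/S_i\le1/K$. So (a) has probability at most $n/K=\alpha$.

For (b), condition on an outcome of Step 1 with $S\le Kr$. Then $\bar f$ and $\bar h$ are averages of $s$ independent variables with means $f(\mathbf z)$ and $h(\mathbf z)$. If $h(\mathbf z)>2\alpha$, Chebyshev's inequality gives $\Pr[\bar h\le\alpha]\le1/(s\alpha^2)\le\alpha$. Otherwise, Equations (3) and (4) give $D(\mathbf c,\mathbf y)+Sf(\mathbf z)<(1-2\alpha)r$. In that case (b) requires $\bar f-f(\mathbf z)>\alpha/K$, which has probability at most $16K^2/(s\alpha^2)=16\alpha$. Altogether, $q(\mathbf z)\le17\alpha\le\theta$.

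*The second claim.* Run the test and the rounding on $\mu$, sharing Steps 1 and 2 and continuing independently afterwards. We bound the probabilities of three bad events.

Call a stage *open* if it is wide and no earlier wide stage produced a hit. The first bad event is that stage $I$ is open. To bound it, imagine that all $n$ stages perform their reads and that $I$ is drawn afterwards. By Lemma 2, an open stage produces a hit with conditional probability at least $\delta$. At most one open stage produces a hit, so the expected number of open stages is at most $1/\delta$. The first bad event has probability at most $1/(\delta n)=\alpha$.

The second bad event is $\bar h>\alpha$. Condition on Step 1. The remaining coordinates are chosen non-adaptively, so by local consistency each answer is distributed according to its stage-$I$ marginal. Hence $\mathbb E\bar h\le\delta$, and this event has probability at most $\delta/\alpha=\alpha$.

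The third bad event is $f(\xi)-\bar f>\alpha/K$. Condition on Step 1, and assume $S>0$. Imagine extending Step 2 to $2s$ reads, which the degree permits, and let $X_1,\dots,X_{2s}$ be the observed values of $f_j$. By local consistency, these variables are exchangeable. Swapping $X_i$ with $X_{s+i}$ shows that the differences $X_i-X_{s+i}$ are pairwise orthogonal. Writing $\bar f'$ for the average of the last $s$ values, we get $\mathbb E(\bar f-\bar f')^2\le64/s$.

Let $\tilde f$ be the expectation of $\bar f'$ given the first $s$ reads and their answers. It equals the conditional expectation of $f(\xi)$. Jensen's inequality gives $\mathbb E(\bar f-\tilde f)^2\le64/s$. The $\xi_j$ are conditionally independent, and those that have been read are constant, so

$$\mathbb E\big(f(\xi)-\tilde f\big)^2\le16\sum_jp_j^2(1-p_j)^s\le\frac{16}s .$$

The last step uses $p(1-p)^s\le1/s$. The two deviations are orthogonal, so $\mathbb E(f(\xi)-\bar f)^2\le80/s$. The third bad event has probability at most $80K^2/(s\alpha^2)=80\alpha$.

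Suppose that no bad event occurs and that $D(\hat{\mathbf y},\mathbf y)\ge r$. If $S>Kr$, then stage $I$ is wide but not open, so (a) holds. If $S\le Kr$, then Equation (3) gives

$$D(\mathbf c,\mathbf y)+S\bar f\ge D(\hat{\mathbf y},\mathbf y)-\alpha r\ge(1-\alpha)r,$$

so (b) holds. The bad events have total probability at most $82\alpha\le\theta$. ■

From now on, a function defined on the nonnegative integers is applied to a real argument by rounding the argument down.

**Corollary 4** *Let $\psi$ be nondecreasing, with $\psi(0)=0$ and values in $[0,\Lambda]$. For every $\mu$ and $\mathbf y$, there is a test with outputs in $[0,\Lambda]$ such that*

$$q[\mu]\ge\mathbb E\,\psi\big(D(\hat{\mathbf y},\mathbf y)\big)-\theta\Lambda\qquad\text{and}\qquad q(\mathbf z)\le\psi\big((1+\theta)D(\mathbf z,\mathbf y)\big)+\theta\Lambda\ \text{ for all }\mathbf z .$$

**Proof** We may assume $\Lambda>0$. Choose an integer $r$ between $1$ and the largest value of $D$, with probability $(\psi(r)-\psi(r-1))/\Lambda$. Run the test of Theorem 3 and multiply its output by $\Lambda$. With the remaining probability, output $0$. Both bounds follow by summing over $r$. ■

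## 4. Monotone Global Losses

We can now prove Equation (1). Here and in Section 5, $C$ denotes a quantity that depends only on $\varepsilon$, $\gamma$ and $m$, and is at most $\exp(\mathrm{poly}(m,1/\gamma,1/\varepsilon))$.

**Theorem 5** *Let $\varepsilon\in(0,1]$, and let $\phi$ be a nondecreasing function from the nonnegative integers to $[0,1]$. There is an algorithm of the form in Figure 1, with $d=O(\varepsilon^{-11})$, such that for every sequence of examples, every competitor and every $T$,*

$$\sum_{t=1}^T\mathbb E\,\phi(\|\ell_t\|_1)\le\sum_{t=1}^T\phi\big((1+\varepsilon)\|\ell_t^\star\|_1\big)+\varepsilon T+Ck^d .$$

**Proof** Subtracting a constant, we may assume $\phi(0)=0$. Take $\theta=\varepsilon/3$, predict with the rounding of Section 3, and use the test of Corollary 4 with $\psi=\phi$ and $\Lambda=1$. Then

$$\mathbb E\,\phi(\|\ell_t\|_1)\le q_t[\mu_t]+\theta\qquad\text{and}\qquad q_t^\star\le\phi\big((1+\theta)\|\ell_t^\star\|_1\big)+\theta .$$

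Lemma 1 completes the proof. ■

Letting $\phi$ be the indicator of the integers that are at least $r$ gives the bound for output codes.

**Corollary 6** *Consider a binary output code of length $k$ whose decoder corrects any $r-1$ mistakes. The algorithm of Theorem 5, followed by the decoder, makes at most*

$$\Big|\Big\{t\le T:\ \|\ell_t^\star\|_1\ge\frac r{1+\varepsilon}\Big\}\Big|+\varepsilon T+Ck^d$$

*multiclass mistakes in expectation.*

The degree $d$ does not depend on $r$. For an efficiently decodable code with $2^{\Omega(k)}$ codewords, both the running time and the term $Ck^d$ are polylogarithmic in the number of classes. If $r\le1/\varepsilon$, the condition on the competitor is exactly $\|\ell_t^\star\|_1\ge r$.

## 5. Multiplicative Bounds for Concave Losses and Norms

The term $\varepsilon T$ dominates when the competitor is accurate. We now remove it for *quasi-concave* losses, namely nondecreasing functions $\phi$ with $\phi(0)=0$ for which $\phi(i)/i$ is nonincreasing on the positive integers. Such a function is subadditive and satisfies $\phi((1+\theta)i)\le(1+\theta)\phi(i)$. The idea is to discard outlying predictions, so that the range $\Lambda_t$ of the test becomes comparable to the learner's expected loss.

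**Theorem 7** *Let $\varepsilon\in(0,1]$, and let $\phi$ be quasi-concave with values in $[0,1]$. There is an algorithm of the form in Figure 1, with $d=O(\varepsilon^{-22})$, such that for every sequence, every competitor and every $T$,*

$$\sum_{t=1}^T\mathbb E\,\phi(\|\ell_t\|_1)\le(1+\varepsilon)\sum_{t=1}^T\phi(\|\ell_t^\star\|_1)+Ck^d .$$

**Proof** Set $\lambda=\varepsilon/20$ and $\theta=\lambda^2$. The function $\sigma=\phi\circ D$ obeys the triangle inequality. We describe a single round and omit its index.

Let $\hat{\mathbf y}$ be the rounding of $\mu$. Let $z_j^0$ be the center of a $1/2$-core of the distribution of $\hat y_j$. Let $M\ge0$ be the smallest number with $\Pr[\sigma(\hat{\mathbf y},\mathbf z^0)>M]\le\lambda$. By minimality, $\Pr[\sigma(\hat{\mathbf y},\mathbf z^0)\ge M]\ge\lambda$. The distribution of $\hat{\mathbf y}$ is an explicit mixture of $(km)^{O(d)}$ product distributions, so $\mathbf z^0$ can be computed directly and $M$ by dynamic programming.

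The algorithm predicts $\hat{\mathbf y}$ if $\sigma(\hat{\mathbf y},\mathbf z^0)\le M$, and predicts $\mathbf z^0$ otherwise. After observing $\mathbf y$, it sets

$$B=\sigma(\mathbf z^0,\mathbf y),\qquad\Lambda=\min\{1,M+B\},\qquad\psi=\min\{\phi,\Lambda\},$$

and uses the test of Corollary 4. Let $H=\mathbb E\,\psi(D(\hat{\mathbf y},\mathbf y))$.

We first bound $B$ and $\Lambda$ in terms of $H$. Write $b=D(\mathbf z^0,\mathbf y)$. By Lemma 2,

$$\mathbb E\min\{D(\hat{\mathbf y},\mathbf y),b\}\ge\sum_j\mathbb E\min\{\rho_j(\hat y_j,y_j),\rho_j(z_j^0,y_j)\}\ge b/4 .$$

Since $\psi$ is quasi-concave and $\psi(b)=B$, this gives $B\le4H$. With probability at least $\lambda$ we have $\sigma(\hat{\mathbf y},\mathbf y)\ge M-B$, and therefore $H\ge\lambda(M-B)$. It follows that

$$\Lambda\le H/\lambda+2B\le2H/\lambda. \tag{5}$$

Whenever the algorithm predicts $\hat{\mathbf y}$, its loss is at most $\Lambda$ and hence equals $\psi(D(\hat{\mathbf y},\mathbf y))$. Its expected loss is thus at most $H+\lambda B\le(1+4\lambda)H$.

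Corollary 4 and Lemma 1 give

$$\sum_tH_t\le(1+\theta)\sum_t\phi(\|\ell_t^\star\|_1)+3\theta\sum_t\Lambda_t+\Delta .$$

By Equation (5), $3\theta\Lambda_t\le6\lambda H_t$. Rearranging proves the theorem, because $(1+4\lambda)(1+\lambda^2)/(1-6\lambda)\le1+\varepsilon$. ■

**Corollary 8** *For binary tasks and any symmetric norm, the algorithm of Theorem 7 guarantees*

$$\sum_{t=1}^T\mathbb E\|\ell_t\|\le(1+\varepsilon)\sum_{t=1}^T\|\ell_t^\star\|+Ck^d\|\mathbf 1\| .$$

**Proof** Scale the norm so that $\|\mathbf 1\|=1$. Let $\phi(i)$ be the norm of a binary vector with $i$ ones, and put $\phi(i)=1$ for $i>k$. Absolute norms are monotone, so $\phi$ is nondecreasing. For $i\le i'\le k$, the indicators of the $i$-element subsets of an $i'$-element set average to $i/i'$ times the indicator of that set. Convexity gives $\phi(i')/i'\le\phi(i)/i$, so $\phi$ is quasi-concave. ■

Without symmetry, degree $1$ already yields a ratio close to $2$. We show in Section 6 that this ratio is optimal.

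**Theorem 9** *For binary tasks, any absolute norm and any $\varepsilon\in(0,1]$, there is a deterministic algorithm of the form in Figure 1, with $d=1$, such that*

$$\sum_{t=1}^T\|\ell_t\|\le(2+\varepsilon)\sum_{t=1}^T\|\ell_t^\star\|+Ck\|\mathbf 1\| .$$

**Proof** Scale the norm so that $\|\mathbf 1\|=1$. For each task, predict the more likely label under $\mu_t$. As in the multitask Perceptron of Dekel et al., find $\omega\ge0$ in the dual unit ball, supported on the mistakes, with $\omega\cdot\ell_t=\|\ell_t\|$. Put $\Lambda_t=\sum_j\omega_j=\|\ell_t\|$.

The test reads coordinate $j$ with probability $\omega_j/\Lambda_t$. It outputs $\Lambda_t$ if $z_j\ne y_{t,j}$ and $0$ otherwise. If $\Lambda_t=0$, it simply outputs $0$. Then $q_t[\mu_t]\ge\Lambda_t/2$ and $q_t^\star\le\omega\cdot\ell_t^\star\le\|\ell_t^\star\|$. Lemma 1 gives $(1/2-\theta)\sum_t\|\ell_t\|\le\sum_t\|\ell_t^\star\|+\Delta$, and we take $\theta=\varepsilon/8$. ■

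## 6. Lower Bounds

All tasks in this section are binary. An algorithm is *efficient* if its time per round is polynomial in $k$, $t$ and the size of the input. It has *ratio $c$* if

$$\mathbb E\sum_{t=1}^T\mathcal L(\ell_t)\le c\sum_{t=1}^T\mathcal L(\ell_t^\star)+\mathrm{poly}(k)\,T^{1-\Omega(1)}\max_{\mathbf e\in\{0,1\}^k}\mathcal L(\mathbf e).$$

We place no restriction on the form of its hypotheses. Except in Theorem 13, every instance is the scalar $1$ and $\gamma=1$, so each vector in $\{-1,+1\}^k$ is a competitor whose margin errors are its mistakes. Exponential weights over these $2^k$ vectors would have ratio $1$ against them. The obstacles are therefore purely computational.

### 6.1 Absolute Norms

An *oracle* for an absolute norm takes a vector $\mathbf v$ and returns $\|\mathbf v\|$, together with a maximizer of $\omega\cdot|\mathbf v|$ over the dual unit ball. This is the access needed by Theorem 9 and by the multitask Perceptron.

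**Theorem 10** *Let $\varepsilon\in(0,1/2)$ and $k=4r$. Consider an algorithm that makes at most $J$ oracle calls in $T$ rounds, where $J,T\le e^{\varepsilon^2r/2}$. There is a distribution over absolute norms with $\|\mathbf 1\|\le r$, label sequences and competitors such that, with probability at least $1-3e^{-\varepsilon^2r}$,*

$$\|\ell_t\|=r\quad\text{and}\quad\|\ell_t^\star\|\le(1/2+\varepsilon)r\qquad\text{for all }t\le T .$$

*In particular, no efficient algorithm has a constant ratio below $2$ for all absolute norms.*

**Proof** Draw the competitor $\mathbf w$ and the labels $\mathbf y_1,\dots,\mathbf y_T$ independently and uniformly from $\{-1,+1\}^k$. Define

$$G=\Big\{\omega\in[0,1]^k:\ \sum_j\omega_j\le r,\ \ \omega\cdot\ell_t^\star\le(1/2+\varepsilon)r\ \text{ for all }t\Big\},\qquad\|\mathbf v\|=\max_{\omega\in G}\omega\cdot|\mathbf v| .$$

This is an absolute norm, and the bound on $\|\ell_t^\star\|$ holds by definition. Let $\omega(\mathbf v)$ be the indicator of the $r$ largest coordinates of $|\mathbf v|$, with ties broken by index. Whenever $\omega(\mathbf v)\in G$, it is a maximizer and the oracle returns it. On such queries the oracle agrees with the oracle for the $r$-max norm.

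Run the algorithm with the $r$-max oracle instead. This run is independent of $\mathbf w$. Condition on it, and let $\mathbf v$ be one of its queries or mistake vectors. For each $t$, the quantity $\omega(\mathbf v)\cdot\ell_t^\star$ is binomial with parameters $r$ and $1/2$. By Hoeffding's inequality, all of the vectors $\omega(\mathbf v)$ lie in $G$, except with probability $(J+T)Te^{-2\varepsilon^2r}\le2e^{-\varepsilon^2r}$.

The labels are uniform, so the run makes at least $r=k/4$ mistakes on every round, except with probability $Te^{-r/2}\le e^{-\varepsilon^2r}$. Outside these two events, the run coincides with the true run and $\|\ell_t\|=r$ for all $t$.

For the last statement, given $c<2$, choose $\varepsilon$ with $c(1/2+\varepsilon)<1$ and let $T$ be a large enough polynomial in $k$. ■

### 6.2 Mahalanobis Norms

A Mahalanobis norm is given explicitly by a positive definite matrix $P$, through $\|\mathbf v\|^2=\mathbf v^\top P\mathbf v$.

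**Theorem 11** *Unless NP = RP, no efficient algorithm has a finite ratio for all Mahalanobis norms. The same holds if the algorithm outputs real scores, the competitor's scores lie in $[-5,5]$, and both are charged hinge losses.*

**Proof** We reduce from positive one-in-three satisfiability, which is NP-complete (Garey and Johnson, 1979). An instance is a collection of triples of the variables $1,\dots,n$, and a solution makes exactly one variable in each triple true.

Create tasks $a_i,b_i$ for $0\le i\le n$, and three more tasks $p,p',v$. The label of $v$ is always $+1$. All other tasks share a label $y$, drawn uniformly on each round. Let $\nu=1$ for mistakes and $\nu=3$ for hinge losses. Define the matrix $Q$ so that the entries of $Q\ell$ are

$$\ell_{a_i}+\ell_{b_i}-\ell_v,\qquad\nu(\ell_p+\ell_{p'})-\ell_v,\qquad\ell_{a_0}+\ell_{a_i}+\ell_{a_j}+\ell_{a_l}-2\ell_v .$$

There is one entry of the first kind for each $i$, and one of the third kind for each triple $\{i,j,l\}$. Given a claimed ratio $c$, take $P=Q^\top Q+\zeta^2I$ with $\zeta=1/(48\lceil c\rceil k)$.

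Suppose that a solution exists. Let $u=1$ for mistakes and $u=5$ for hinge losses. Give $a_i$ the score $-u$ if $i=0$ or variable $i$ is true, and $+u$ otherwise. Give $b_i$ the opposite score, and give $v$ the score $-u$. Give $(p,p')$ the scores $(1,-1)$ for mistakes and $(0,0)$ for hinge losses. Then $Q\ell^\star=0$ for both values of $y$, so $c\|\ell^\star\|\le1/8$.

Call a prediction *good* if $\|Q\ell\|_\infty<1$ for both values of $y$. We claim that for a good prediction and $y=+1$, exactly two of $\ell_{a_0},\ell_{a_i},\ell_{a_j},\ell_{a_l}$ are nonzero, for every triple.

For mistakes, $Q\ell$ is integral and hence zero. The two values of $\ell_p+\ell_{p'}$ sum to $2$, so $\ell_v=1$, and the claim follows.

For hinge losses, the losses of any score under the two labels sum to at least $2$. The entry of the second kind therefore forces $\ell_v>5$. If $\ell_{a_i}$ and $\ell_{b_i}$ were both positive under $y=+1$, both would be below $2$ under $y=-1$, violating an entry of the first kind. So under $y=+1$, each $\ell_{a_i}$ is either zero or within $1$ of $\ell_v$. If $h$ of the four losses are nonzero, then $|h-2|\,\ell_v<5$, and hence $h=2$.

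A good prediction thus yields a solution: make variable $i$ true when $\ell_{a_i}$ and $\ell_{a_0}$ are both zero or both nonzero. A prediction that is not good has expected loss at least $1/2$. If a solution exists and $T$ is a large enough polynomial, the algorithm's expected total loss is at most $T/4$. It then makes a good prediction with probability at least $1/2$. ■

### 6.3 The Role of $\varepsilon$

We first show that the factor $1+\varepsilon$ inside $\phi$ cannot be removed from Theorem 5.

**Theorem 12** *There is a constant $\varepsilon_1>0$ such that, unless NP $\subseteq$ BPP, no efficient algorithm guarantees, for every given $k$ and $r$, that*

$$\mathbb E\,\big|\{t\le T:\|\ell_t\|_1\ge r\}\big|\le\big|\{t\le T:\|\ell_t^\star\|_1\ge r\}\big|+\varepsilon_1T+\mathrm{poly}(k)\,T^{1-\Omega(1)} .$$

**Proof** Consider formulas with three distinct variables per clause and five occurrences of each variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates an $\varepsilon_0$ fraction of the clauses (Feige, 1998).

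Given such a formula on $n$ variables, create two tasks per variable and set $r=n+2$. On each round, draw a clause uniformly. For each variable in the clause, both tasks get the label that satisfies its literal. For every other variable, the two tasks get opposite labels in random order. A satisfying assignment, copied to both tasks, makes at most $(n-3)+4<r$ mistakes.

Now suppose that every assignment violates an $\varepsilon_0$ fraction of the clauses. Fix a prediction, and call a variable *split* if its two predicted labels differ. The number of mistakes equals $n$, plus a term in $[-3,3]$ from the clause, plus an independent random sign for each split variable outside the clause.

If at least $1003$ variables are split, the signs sum to at least $5$ with probability at least $1/4$. Otherwise, for large $n$, at least an $\varepsilon_0/2$ fraction of the clauses contain no split variable and are violated. For these clauses the term equals $3$, and the signs have a nonnegative sum with probability at least $1/2$. In both cases, the prediction makes at least $r$ mistakes with probability at least $\varepsilon_0/4$.

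With $\varepsilon_1=\varepsilon_0/16$ and polynomial $T$, the expected failure rate on a satisfiable formula is at most $\varepsilon_0/8$. Repeated runs distinguish the two cases. ■

Finally, we relate the exponent of $k$ in Corollary 8 to the problem of predicting sparse parities. In this problem, each round presents a set $A_t$ of $h$ indices, and the learner predicts a sign $b_t$. A competitor $\mathbf w\in\{-1,+1\}^k$ predicts $\prod_{j\in A_t}w_j$.

**Theorem 13** *For all $2\le h\le k$, there is a symmetric norm with the following property. Suppose that an algorithm guarantees $\mathbb E\sum_t\|\ell_t\|\le(1+\varepsilon)\sum_t\|\ell_t^\star\|+\Gamma\|\mathbf 1\|$, with $\varepsilon=1/(20h)$ and $\gamma=1/\sqrt2$. Then, with polynomial overhead, it predicts $h$-sparse parities with at most $T/10+3h\Gamma$ more expected mistakes than any competitor.*

**Proof** Let $\phi(0)=0$, let $\phi(i)=i+h+(i\bmod2)$ for $1\le i\le h$, and let $\phi(i)=\phi(h)$ for $i>h$. This function is quasi-concave. Hence the symmetric norm $\max_{1\le i\le k}\frac{\phi(i)}i\|\mathbf v\|_{i\text{-max}}$ equals $\phi(\|\mathbf v\|_1)$ on binary vectors, and $\|\mathbf 1\|\le3h$.

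Give the tasks outside $A_t$ the instance $(0,1)$ and the label $+1$. Give the tasks in $A_t$ the instance $(1,0)$, and uniformly random labels subject to their product being $b_t$. Predict $b_t$ by $\prod_{j\in A_t}\hat y_{t,j}$.

The set of mistakes within $A_t$ is a uniformly random even subset if this prediction is right, and a uniformly random odd subset if it is wrong. The expected values of $\phi$ in the two cases are

$$L_0=3h/2-h2^{1-h}\qquad\text{and}\qquad L_1=3h/2+1 .$$

Mistakes outside $A_t$ can only increase the learner's loss. The competitor $\mathbf w_j^\star=(w_j,1)/\sqrt2$ has expected loss exactly $L_0$ or $L_1$, according to whether its parity is right. So $L_1-L_0$ times the expected number of excess mistakes is at most $\varepsilon L_1T+3h\Gamma$. Since $L_1-L_0\ge1$ and $L_1\le2h$, the theorem follows. ■

It is a standard conjecture that polynomial-time algorithms need $k^{\Omega(h)}$ random $h$-sparse parity equations with noise rate $1/10$ to distinguish their right-hand sides from random signs (see Alekhnovich, 2003; Feldman et al., 2015). Theorem 13 makes this distinction with $O(h\Gamma+1)$ equations. Under the conjecture, the exponent in Corollary 8 must be $\Omega(1/\varepsilon)$, and no efficient algorithm has ratio exactly $1$.

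## 7. Discussion

A non-convex global loss can couple all $k$ tasks, and the direct way to handle it takes time exponential in $k$. We showed that for monotone functions of the total error, it suffices to learn the tasks in groups whose size depends only on the desired accuracy. For norms of the mistake vector, symmetry makes the ratio $1+\varepsilon$ possible, absoluteness alone allows a ratio close to $2$, and general norms allow none. Because our bounds hold for every sequence, the usual online-to-batch conversion gives the corresponding agnostic guarantees under every distribution.

Our algorithms are not practical. We did not optimize the degrees $O(\varepsilon^{-11})$ and $O(\varepsilon^{-22})$, and a polynomial gap separates them from the conditional lower bound. The constant $C$ is also large, although a superpolynomial dependence on $1/\gamma$ is expected even for one task (Shalev-Shwartz et al., 2010).

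Two questions seem especially natural. Theorem 10 relies on an oracle, and we do not know whether the factor $2$ is optimal for explicitly given absolute norms. It would also be interesting to determine which weaker forms of symmetry still permit the ratio $1+\varepsilon$.

## Appendix A. A Polynomial Representation of the Competitor

We adapt the kernel construction of Shalev-Shwartz et al. (2010), using random votes so that the resulting polynomials form an exact probability distribution.

**Lemma 14** *For each task $j$ and every competitor, there are vectors $\mathbf v^\star_{j,a}$ of norm at most $2^N$ with the following property. For every $\mathbf x$ in the unit ball, the numbers $\mathbf v^\star_{j,a}\cdot\Phi(\mathbf x)$ form a distribution on $Y_j$ that puts mass at most $\theta/(2d)$ outside the contenders.*

**Proof** Let $b=N/m$. For each label $a$, draw $b$ independent signs with mean $\mathbf w^\star_{j,a}\cdot\mathbf x$. Select the label with the largest average, breaking ties in a fixed order. By Hoeffding's inequality, every average differs from its mean by less than $\gamma$, except with probability $2me^{-b\gamma^2/2}\le\theta/(2d)$. When this holds, the selected label is a contender.

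The indicator that $a$ is selected is a function of at most $N$ signs. By Parseval's identity and the Cauchy–Schwarz inequality, the coefficients of its multilinear expansion have absolute sum at most $2^{N/2}$. Taking expectations turns each monomial of degree $i$ into a product of $i$ linear forms in $\mathbf x$. This product is the inner product of $\mathbf x^{\otimes i}$ with a tensor of norm at most $1$. The probability of selecting $a$ therefore equals $\mathbf v^\star_{j,a}\cdot\Phi(\mathbf x)$, for a vector of norm at most $\sqrt{N+1}\,2^{N/2}\le2^N$. ■
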